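# The Oracle Property in Linear Mixed-Effects Models up to the Optimal Number of Active Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Song and Zhu (2010) proved an oracle property for doubly regularized REML when the numbers of fixed and random effects stay fixed. We ask how large the true model can be for such a property to hold. We construct an estimator that selects both kinds of effects exactly and estimates every linear contrast of the active parameters with the efficient normal limit. Apart from signal strength and a rough bound on the marginal covariance, it requires only that a leverage of the true design tends to zero. For regular designs with $N$ observations, the number of active fixed effects may be proportional to $N$, and the leverage condition says that the number of active covariance parameters is $o(N)$. Exponentially many candidate effects are also covered. For bounded cluster sizes, under two side conditions, the leverage condition is necessary for any estimator. Likelihood maximization fails in part of this range even when the true model is known. The main tool is a new construction of exactly unbiased, nearly efficient estimators.

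**Key Words:** Leverage; oracle property; REML; unbiased estimation; variable selection.

## 1 Introduction

Clustered and longitudinal studies often record many covariates, and any of them may have an average effect, a subject-specific effect, or both. The linear mixed-effects model (LMM) describes these by fixed and random effects. Even a correctly selected LMM can be large, since $t$ random effects with an unstructured covariance matrix give $d=1+t(t+1)/2$ covariance parameters. This paper determines how large $d$ can be if selection is to be followed by efficient inference.

The oracle property of Fan and Li (2001) has two parts. The inactive effects are removed, and the active parameters have the efficient normal limit. Wang, Song and Zhu (2010, Theorems 3 and 4) established it for a local maximizer of a doubly regularized restricted likelihood (REML), with the numbers $p$ and $q$ of candidate fixed and random effects held fixed. Bondell et al. (2010) and Ibrahim et al. (2011) obtained related results.

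Later work has concentrated on increasing the number of candidates. The closest paper is Li et al. (2018), which proves estimation and selection consistency for doubly regularized REML with $p$ and $q$ larger than the sample size. Fan and Li (2012) and Chen et al. (2026) prove selection consistency for other procedures, and Thompson et al. (2025) bound the Kullback–Leibler error of subset selection. Li et al. (2022) and Yue et al. (2024) give inference for sparse fixed effects and rates for variance components.

Less is known about the limit law when the true model is large. Jiang (1996) allows many fixed effects but a fixed number of variance components. Fan et al. (2022) let the number of parameters of a linear covariance model diverge slowly. Ekvall and Bottai (2025) prove normality of the score at the true parameter in growing dimension, and Shedden and Ekvall (2026) develop score intervals with nuisance parameters. In general likelihood theory, the usual requirement is that the squared dimension be small relative to the sample size (Portnoy, 1988). Bias reduction passes that barrier for smooth functionals of i.i.d. samples (Koltchinskii and Zhilova, 2021; Chang and Kuchibhotla, 2026). However, the error contrasts of an LMM with many fixed effects are neither independent nor identically distributed. We know of no earlier oracle property for the LMM that reaches $d=o(N)$.

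We prove the oracle property under a condition $h\to0$, where $h$ is a covariance analogue of Huber's (1973) maximal leverage. For regular designs $h\asymp d/N$, even when the number of active fixed effects is proportional to $N$. We also prove a converse for bounded clusters that applies to all estimators. Our estimator is not a maximizer of the penalized REML criterion. A change of estimator is needed, because likelihood maximizers can lose the oracle limit once $t$ exceeds about $N^{1/3}$, whereas our range extends to $t=o(N^{1/2})$.

Section 2 sets up the model and the selection rule, and Section 3 gives the estimation algorithm. Section 4 states the results, Section 5 works out an example, and Section 6 discusses limitations. The proofs are in the Supplemental Material.

## 2 Method

### 2.1 Linear Mixed Model

For subject $i=1,\dots,n$ we observe

$$Y_i=X_i\beta+Z_ib_i+\epsilon_i,\qquad b_i\sim N(0,\Psi),\quad \epsilon_i\sim N(0,\sigma^2I_{m_i}),\tag{1}$$

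with all $b_i$ and $\epsilon_i$ independent. The matrices $X_i$ ($m_i\times p$) and $Z_i$ ($m_i\times q$) are fixed. In the notation of Wang et al. (2010), $\Psi=\sigma^2D$. Put $N=\sum_im_i$ and $\theta=(\sigma^2,\Psi)$. The stacked response is $Y\sim N(X\beta,\Sigma(\theta))$, where

$$\Sigma(\theta)=\operatorname{bdiag}(\sigma^2I_{m_i}+Z_i\Psi Z_i^T).$$

We regard $\Sigma(\cdot)$ as a linear map defined for all real $\sigma^2$ and symmetric $\Psi$. We say that $\theta$ is supported on $S$ if $\Psi$ vanishes outside $S\times S$.

The true parameter is $(\beta^*,\theta^*)$. Its active sets are $A^*=\{j:\beta_j^*\ne0\}$ and $S^*=\{k:\Psi^*_{kk}>0\}$, of sizes $s$ and $t\ge1$. All of these may depend on $n$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

### 2.2 REML and Leverage

Choose $\omega_0>0$ and $\omega_1\ge0$. As in Fan and Li (2012), we use a working covariance

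$$W_S=\operatorname{bdiag}(\omega_0I_{m_i}+\omega_1Z_{iS}Z_{iS}^T),$$

where a set in a subscript selects columns. Let $W_{\rm all}=W_{\{1,\dots,q\}}$.

Fix a model $(A,S)$ and put $\bar X=W_S^{-1/2}X_A$. Let the $M$ orthonormal columns of $K$ span the orthogonal complement of the columns of $\bar X$, and let $P=KK^T$. Define

$$u=K^TW_S^{-1/2}Y,\qquad V(\theta)=W_S^{-1/2}\Sigma(\theta)W_S^{-1/2},\qquad\Gamma(\theta)=K^TV(\theta)K.\tag{2}$$

If $\beta$ is supported on $A$, then $u\sim N(0,\Gamma(\theta))$, and its likelihood is the restricted likelihood.

Let $\mathcal L=\{\Gamma(\theta):\theta\text{ supported on }S\}$. Call the model identifiable if $X_A$ has full column rank and $\Gamma$ is injective on such $\theta$. In that case we choose linear coordinates $\theta=(\theta_1,\dots,\theta_d)$ in which

$$V(\theta)=\sum_a\theta_aV_a,\qquad\Gamma(\theta)=\sum_a\theta_aB_a,\qquad\langle B_a,B_b\rangle=\delta_{ab}.$$

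The *covariance leverage* of the model is

$$h(A,S)=\Big\|\sum_{a=1}^dV_a^2\Big\|,\tag{3}$$

with $h=\infty$ for a model that is not identifiable. It is computable from the design, and it does not depend on the coordinates or on the scale of $W_S$.

If the working covariance is correct, the MINQUE fit $\hat V=\sum_a(u^TB_au)V_a$ of Rao (1971) satisfies $E(\hat V-V)^2=2\sum_aV_a^2$. Thus $h$, like ordinary leverage, measures the largest variance of a fitted value.

**Lemma 1** *In an identifiable model, $\sum_a\|V_aR\|_F^2\le h\|R\|_F^2$ and $\sum_a\|B_aR\|_F^2\le h\|R\|_F^2$ for all conformable $R$. Moreover, $\|\Gamma(\theta)\|\le\|V(\theta)\|\le\sqrt h\,\|\Gamma(\theta)\|_F$ and $h\ge d/M$.*

A *contrast* is a nonzero linear function $\mu=c^T\beta_A+f^T\theta$. Its oracle variance is

$$v=c^T\{X_A^T\Sigma(\theta)^{-1}X_A\}^{-1}c+f^TI_R(\theta)^{-1}f,\qquad I_R(\theta)_{ab}=\tfrac12\operatorname{tr}(\Gamma^{-1}B_a\Gamma^{-1}B_b).\tag{4}$$

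The first term is the variance of generalized least squares with known covariance. The second is the Cramér–Rao bound of the restricted likelihood.

### 2.3 Doubly Regularized Selection

We minimize the numbers of fixed and random effects subject to constraints with tuning parameters $\lambda_1$ and $\lambda_2$. Choosing the smallest acceptable model follows the fence method of Jiang et al. (2008). The tests below use the closest-pair idea for convex hypotheses (e.g. Goldenshluger et al., 2015).

Let $H_A$ project onto the columns of $W_{\rm all}^{-1/2}X_A$. Accept $A$ if

$$\|(H_{A\cup J}-H_A)W_{\rm all}^{-1/2}Y\|^2\le\lambda_1|J|\quad\text{for all }J\text{ disjoint from }A.\tag{5}$$

Let $\hat A$ be a smallest accepted set.

For the random effects, define

$$\phi(A,S)=\inf\Big\{\|\Gamma(\theta)\|_F^2:\ \theta\text{ supported on }S,\ \sum_k\Psi_{kk}^2=1\Big\}.$$

Given $S$ and a nonempty $J$ disjoint from $S$, form (2) for the model $(\hat A,S\cup J)$ and put $\phi=\phi(\hat A,S\cup J)$. If $\phi>0$, let

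$$\begin{aligned}\mathcal G_0&=\{\Gamma(\theta):\theta\text{ supported on }S,\ 0\preceq\Gamma(\theta)\preceq I\},\\ \mathcal G_1&=\{\Gamma(\theta):\theta\text{ supported on }S\cup J,\ 0\preceq\Gamma(\theta)\preceq I,\ \Psi_{kk}\ge\sqrt{\lambda_2/\phi}\text{ for }k\in J\}.\end{aligned}$$

These sets are compact and convex, because $\phi>0$ makes each $\Psi_{kk}$ a linear function of $\Gamma(\theta)$. Let $(\Gamma_0,\Gamma_1)\in\mathcal G_0\times\mathcal G_1$ be a closest pair in Frobenius norm. We say that $J$ rejects $S$ if

$$\big\langle\Gamma_1-\Gamma_0,\ uu^T-(\Gamma_0+\Gamma_1)/2\big\rangle>0.\tag{6}$$

There is no rejection if $\phi=0$ or $\mathcal G_1$ is empty. Let $\hat S$ be a smallest set that no $J$ rejects.

## 3 Algorithm

We now estimate a contrast $\mu$ in a given identifiable model. The efficient estimator at a known $\theta$ is a linear form plus a quadratic form, with coefficients that depend on $\theta$. Substituting an estimate of $\theta$ creates errors that accumulate over the $d$ coordinates. We instead approximate the coefficients by polynomials in $\theta$. We then find a statistic whose Hermite expansion has exactly these leading coefficients at every $\theta$.

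Let $\Pi^\perp$ project symmetric $M\times M$ matrices onto $\mathcal L^\perp$. Start from $w_0=\bar X(\bar X^T\bar X)^{-1}c$ and $F_0=\sum_af_aB_a$, and run the Richardson iterations

$$w_{l+1}=w_l-PV(\theta)w_l,\qquad F_{l+1}=F_l-\Pi^\perp\{\Gamma(\theta)F_l\Gamma(\theta)\}.\tag{7}$$

Here $\theta$ is an indeterminate, so $w_l$ and $F_l$ are polynomials in $\theta$ of degrees at most $l$ and $2l$.

Let $\mathcal P_j$ be the space of homogeneous polynomials of degree $j$ in $x\in\mathbb R^M$. Give it the Fischer inner product, in which monomials are orthogonal and $\|x^\alpha\|^2=\alpha!$. Write

$$\partial_a=\frac{\partial}{\partial\theta_a},\qquad\Delta_a=\frac12\sum_{i,k}(B_a)_{ik}\frac{\partial^2}{\partial x_i\partial x_k}.$$

Call $g=(g_1,\dots,g_d)\in\mathcal P_j^d$ *closed* if $\Delta_bg_a=\Delta_ag_b$ for all $a,b$.

**Proposition 1** *Suppose $hj\le1/4$. For every closed $g\in\mathcal P_j^d$, the equations $\Delta_a\varphi=g_a$, $a=1,\dots,d$, have a solution $\varphi\in\mathcal P_{j+2}$. The minimum-norm solution $R_jg$ is linear in $g$, and $\|R_jg\|^2\le4\sum_a\|g_a\|^2$.*

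The proof uses the commutator method of Hörmander (1965), which Haslinger (2021) applied to constant-coefficient operators on the Segal–Bargmann space. The point here is that the leverage controls the commutator, however large $d$ and $M$ are.

For an integer $\nu\ge1$ with $40\nu h\le1$, the *refit of order $\nu$* is computed as follows.

1. Compute $w_\nu$ and $F_\nu$ from (7).
2. Put $\Phi_0=f^T\theta$, $\Phi_1=w_\nu^TKx$ and $\Phi_2=x^TF_\nu x$.
3. For $j\ge1$, put
$$\Phi_{j+2}=R_j(\partial_1\Phi_j,\dots,\partial_d\Phi_j),\tag{8}$$
with $\Phi_{j+2}=0$ when $\Phi_j$ does not depend on $\theta$.
4. Evaluate at $\theta=0$ and $x=u$:
$$\hat\mu=w_0^TW_S^{-1/2}Y+\sum_j\Phi_j(0,u).\tag{9}$$
5. To estimate $v$, put $\tilde\Phi_0=w_\nu^TVw_\nu+2\operatorname{tr}(F_\nu\Gamma F_\nu\Gamma)$ and $\tilde\Phi_1=0$. Apply (8) for $j\ge0$, and set $\hat v=\sum_j\tilde\Phi_j(0,u)$.

Lemma 2 in the Supplemental Material shows that these steps are well defined and terminate. Since (9) is linear in $(c,f)$, it defines a single estimator $(\hat\beta_A,\hat\theta)$ with $\hat\mu=c^T\hat\beta_A+f^T\hat\theta$.

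Our final estimator is the refit in the model $(\hat A,\hat S)$ with $\nu=\lceil h(\hat A,\hat S)^{-1/4}\rceil$. All unselected parameters are set to zero. If that refit is undefined, we return zero.

## 4 Asymptotic Theory

### 4.1 Main Results

Let $d_K(U)$ be the Kolmogorov distance between the law of $U$ and $N(0,1)$. The first theorem is a finite-sample result for a given model, and $C$ denotes an absolute constant in it.

**Theorem 1** *Let $(\beta,\theta)$ be supported on an identifiable model $(A,S)$ with leverage $h$. Suppose $\kappa^{-1}W_S\preceq\Sigma(\theta)\preceq W_S$ and $60\nu\kappa^2\sqrt h\le1$. Put*

$$\varepsilon=72\kappa^6h+\kappa^2e^{-2\nu/\kappa^2}.$$

*For every contrast, the refit of order $\nu$ satisfies:*

*(a) $E\hat\mu=\mu$ and $v\le\operatorname{Var}(\hat\mu)\le(1+\varepsilon)v$;*

*(b) $d_K\{(\hat\mu-\mu)/\sqrt v\}\le C\varepsilon^{1/3}$;*

*(c) $E(\hat v/v-1)^2\le\varepsilon^2+C\kappa^8h$.*

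For the complete procedure, let $h=h(A^*,S^*)$ and define the sparse eigenvalues

$$\phi_1=\min_{A\supseteq A^*,\,|A|\le2s}\lambda_{\min}(X_A^TW_{\rm all}^{-1}X_A),\qquad\phi_2=\min_{S\supseteq S^*,\,|S|\le2t}\phi(A^*,S).$$

Take $\lambda_1=16\lambda$ and $\lambda_2=96\lambda$, where $\lambda\ge\log(p+q+1)$ and $\lambda\to\infty$. We assume:

- **C1.** $\kappa^{-1}W_{S^*}\preceq\Sigma(\theta^*)\preceq W_{S^*}$.
- **C2.** $\phi_1\beta_j^{*2}>4\lambda_1$ for $j\in A^*$, and $\phi_2\Psi_{kk}^{*2}\ge\lambda_2$ for $k\in S^*$.
- **C3.** $\kappa^{10}h\to0$.

The procedure does not use $\kappa$, which may diverge. Condition C1 holds for any cluster sizes if $\omega_0=\omega_1$ and both $\sigma^{*2}$ and the eigenvalues of $\Psi^*_{S^*S^*}$ lie in $[\omega_0/\kappa,\omega_0]$. With $\omega_1=0$, it only bounds the marginal covariance and allows $\Psi^*_{S^*S^*}$ to be singular. For bounded $\kappa$, condition C3 is $h\to0$.

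**Theorem 2 (Oracle property)** *Under C1–C3, the final estimator has the following properties, where $\mu^*$ and $v$ are evaluated at the true parameter.*

*(a) $\Pr(\hat A=A^*,\ \hat S=S^*)\ge1-8e^{-\lambda}$.*

*(b) For all large $n$, with $C$ an absolute constant and the supremum taken over all contrasts of the true model,*

$$\sup_\mu d_K\Big(\frac{\hat\mu-\mu^*}{\sqrt v}\Big)\le C\kappa^2h^{1/3}+8e^{-\lambda}\to0.$$

*(c) $\hat v/v\to1$ in probability, uniformly over these contrasts.*

Thus Wald intervals have asymptotically correct coverage and the oracle length. Under familiar design conditions, the result takes the following form.

**Corollary 1** *Let $m_i\le m$, let the entries of $Z_i$ lie in $[-1,1]$, and let C1 hold with $\omega_1=0$, where $m$, $\omega_0$ and $\kappa$ are fixed. Let $P$ be the residual projection of $X_{A^*}$. Suppose that, for a fixed $c_0>0$,*

$$\lambda_{\min}(X_A^TX_A)\ge c_0N,\qquad\|P\Sigma(\theta)P\|_F^2\ge c_0N\|\Psi\|_F^2\tag{10}$$

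*for all $A\supseteq A^*$ with $|A|\le2s$, and all $\theta$ supported on a set $S\supseteq S^*$ with $|S|\le2t$. Then $h\asymp t^2/N$. For a large enough constant $C_0$, the conclusions of Theorem 2 hold whenever*

$$\min_{j\in A^*}|\beta_j^*|\ge C_0\sqrt{\lambda/N},\qquad\min_{k\in S^*}\Psi^*_{kk}\ge C_0\sqrt{\lambda/N},\qquad t^2=o(N).$$

The number $s$ is restricted only through (10).

Theorem 2 also covers the classical setting of fixed $p$, $q$ and parameters, with bounded clusters and covariates and full-model information of order $N$. Take $\omega_1=0$ and $\omega_0=\lambda=\log N$. Then $\kappa=O(\log N)$, $h=O(1/N)$ and $\phi_1,\phi_2\gtrsim N/\log^2N$, so C1–C3 hold without a known bound on $\theta^*$. The delta method transfers the limit to $D=\Psi/\sigma^2$, and to its Cholesky factor when the active block is nonsingular.

### 4.2 Sharpness of the Leverage Condition

The next theorem shows that the leverage condition cannot be weakened for bounded clusters, even if the true model is revealed. Let $P_{ii}$ be the diagonal block of $P$ for subject $i$ in the true model. For a fixed $\tau_0\in(0,1/2)$, let $\mathcal U$ consist of all $(\beta,\theta)$ supported on $(A^*,S^*)$ with

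$$(\theta-\theta^*)^TI_R(\theta^*)(\theta-\theta^*)\le\tau_0^2.$$

**Theorem 3** *Let the true model be identifiable, let $m_i\le m$, and let C1 hold, with $m$ and $\kappa$ fixed. Suppose $P_{ii}\succeq\gamma I$ for all $i$ and a fixed $\gamma>1/2$. Suppose also that $\sigma^2>0$ and $\Psi\succeq0$ throughout $\mathcal U$. Then the following are equivalent.*

*(i) $h\to0$.*

*(ii) For every sequence of contrasts there are estimators $\hat\mu$ with $\sup_{\mathcal U}d_K\{(\hat\mu-\mu)/\sqrt v\}\to0$, where $\mu$ and $v$ are evaluated at the parameter generating the data.*

*In particular, (ii) requires $t^2=o(N-s)$.*

The condition on $P_{ii}$ is the block form of the bound $1/2$ on ordinary leverage used by Cattaneo et al. (2018). The condition on $\mathcal U$ keeps $\theta^*$ a fixed fraction of a standard error away from the boundary.

Likelihood maximization does not cover this range. To show this, take $p=0$, so that REML coincides with maximum likelihood, and write $\ell$ for the log-likelihood. Let $\Theta$ be the set of $\theta$ supported on $S^*$ that have $\sigma^2\ge0$ and $\Psi\succeq0$ and satisfy the bounds in C1.

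**Proposition 2** *Assume the conditions of Corollary 1 with $p=0$. Let all eigenvalues of $\sum_iZ_{iS^*}^TZ_{iS^*}$ be of exact order $N$, and let $N\log^3N=o(t^3)$. Suppose an estimator $\tilde\theta\in\Theta$ satisfies $\ell(\tilde\theta)\ge\ell(\theta^*)-o_p(t^2)$ under $\theta^*$. Then there are contrasts $f^T\theta$ for which*

$$f^T(\tilde\theta-\theta^*)/\sqrt v\to0\quad\text{in probability}.$$

*For each fixed $\tau$, the same limit holds under $\theta^*+\tau I_R(\theta^*)^{-1}f/\sqrt v$.*

So $\tilde\theta$ does not have the oracle limit, and it misses a shift of $\tau$ standard errors entirely. This applies to the REML maximizer over $\Theta$.

It also applies to any estimator in $\Theta$ that does at least as well as $\theta^*$ in the adaptive criterion (23) of Wang et al. (2010). Indeed, under the tuning conditions of their Theorem 4 and with $\sigma^{*2}$ bounded below, the penalty at $\theta^*$ on the log-likelihood scale is $O_p(\sqrt n)\sum_k\sqrt{D^*_{kk}}=O_p(\sqrt{nt})=o_p(t^2)$.

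## 5 An Example

The following designs satisfy (10) for very large models.

**Proposition 3** *Let $2\le m_i\le m$. Let the entries of $X$ be independent random signs. Let the same hold for the $Z_i$, apart from a first column of ones. The dependence between $X$ and the $Z_i$ is arbitrary. There is $c_1=c_1(m)>0$ such that, if*

$$s\log(ep/s)+t^2+t\log q\le c_1N,$$

*then (10) holds with $c_0=1/(2m)$, with probability tending to one.*

Take $\sigma^{*2}=1$, $\Psi^*_{S^*S^*}=I_t/t$, and active fixed effects of size at least $C_0\sqrt{\lambda/N}$. The eigenvalues of $\Sigma(\theta^*)$ lie in $[1,1+m]$. With small enough constants of proportionality for $s$ and $t$, Corollary 1 covers both of the following cases.

| Candidates | Active fixed effects $s$ | Active covariance parameters $d$ |
|---|---|---|
| $p=q=N$ | of order $N$ | of order $N/\log N$ |
| $\log p\asymp\log q\asymp N^\alpha$, $0<\alpha<1$ | of order $N^{1-\alpha}$ | of order $N^{1-\alpha}$ |

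The logarithm in the first row comes only from the signal strength needed for selection.

With $p=0$, these designs also meet the eigenvalue assumption of Proposition 2, since $E\|N^{-1}\sum_iZ_{iS^*}^TZ_{iS^*}-I\|_F^2\le t^2/N$.

## 6 Discussion

The covariance leverage determines when efficient normal inference is possible under the assumptions of Theorem 3, and an unbiased refit attains that limit. Theorem 1 uses only normality and the linearity of $\Sigma(\theta)$, so it also applies to crossed and nested random effects. The refit can follow any consistent selection rule, including doubly regularized REML.

The results are theoretical, and we report no simulations or data analysis. The selection rule is an exhaustive search. The refit requires linear algebra in dimension $N^{O(\nu)}$. For bounded $\kappa$, a fixed $\nu$ gives any prescribed asymptotic efficiency below one in polynomial time, and full efficiency needs only that $\nu\to\infty$ slowly.

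Like MINQUE, the estimate of $\Psi$ need not be positive semidefinite. The construction relies on Gaussian errors and random effects. Finally, for unbounded cluster sizes we have proved only that $h\to0$ is sufficient.

## Supplemental Material

**Proof of Lemma 1.** We have $\sum_aV_a^2\preceq hI$, and hence $\sum_aB_a^2=K^T(\sum_aV_aPV_a)K\preceq hI$. This gives the first two inequalities. Taking the trace gives $d\le hM$. For a unit vector $x$, Cauchy–Schwarz gives

$$\|V(\theta)x\|^2\le\Big(\sum_a\theta_a^2\Big)\sum_a\|V_ax\|^2\le h\|\Gamma(\theta)\|_F^2.$$

Finally, $\|\Gamma(\theta)\|\le\|V(\theta)\|$ because $K$ has orthonormal columns. ∎

**Proof of Proposition 1.** In the Fischer inner product, multiplication by $x_i$ is adjoint to $\partial/\partial x_i$. So the adjoint of $\Delta_a$ is the operator $Q_a$ of multiplication by $x^TB_ax/2$. Euler's identity gives $\|\nabla\varphi\|^2=j\|\varphi\|^2$ for $\varphi\in\mathcal P_j$. By the product rule,

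$$\Delta_aQ_b=Q_b\Delta_a+\tfrac12\delta_{ab}+x^TB_bB_a\nabla.$$

Therefore

$$\Big\|\sum_aQ_ag_a\Big\|^2=\sum_{a,b}\langle\Delta_bg_a,\Delta_ag_b\rangle+\frac12\sum_a\|g_a\|^2+\sum_{a,b}\langle B_b\nabla g_a,B_a\nabla g_b\rangle.$$

For closed $g$, the first sum is nonnegative. By Cauchy–Schwarz and Lemma 1, the last sum is at most

$$\sum_{a,b}\|B_b\nabla g_a\|^2\le hj\sum_a\|g_a\|^2$$

in absolute value. Thus $\|\sum_aQ_ag_a\|^2\ge\frac14\sum_a\|g_a\|^2$.

The $\Delta_a$ commute, so $\mathcal D\varphi=(\Delta_a\varphi)_a$ maps $\mathcal P_{j+2}$ into the space of closed tuples. Its adjoint on that space is $\mathcal D^*g=\sum_aQ_ag_a$. We have shown that $\mathcal D\mathcal D^*\succeq I/4$ there. Hence $R_j=\mathcal D^*(\mathcal D\mathcal D^*)^{-1}$ is the minimum-norm right inverse of $\mathcal D$, and its norm is at most 2. ∎

The proof of Theorem 1 needs two lemmas. Write $\Delta_\theta=\sum_a\theta_a\Delta_a$.

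**Lemma 2** *If $40\nu h\le1$, recursion (8) is well defined and only finitely many $\Phi_j$ are nonzero. If $u\sim N(0,\Gamma(\theta))$ with $\Gamma(\theta)\succ0$, then*

$$\sum_j\Phi_j(0,u)=\sum_jU_j,\qquad U_j=\{e^{-\Delta_\theta}\Phi_j(\theta,\cdot)\}(u).$$

*Here $U_j$ lies in the $j$th Hermite chaos of $u$, so the $U_j$ are orthogonal. If $\Gamma(\theta)\preceq I$, then $EU_j^2\le\|\Phi_j(\theta,\cdot)\|^2$. The same statements hold for the $\tilde\Phi_j$.*

**Proof.** We show by induction that

$$\Delta_a\Phi_{j+2}=\partial_a\Phi_j\quad\text{for all }a\text{ and }j\ge0.\tag{11}$$

For $j=0$, we have $\Delta_a\Phi_2=\langle B_a,F_\nu\rangle=f_a$, because $F_\nu-F_0\in\mathcal L^\perp$. The tuple $(\partial_a\Phi_j)_a$ is trivially closed for $j\le1$. For $j\ge2$ it is closed because $\Delta_b\partial_a\Phi_j=\partial_a\partial_b\Phi_{j-2}$ is symmetric in $a$ and $b$. Proposition 1 then gives (11), provided $hj\le1/4$ whenever the tuple is nonzero.

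Each use of (8) lowers the degree in $\theta$. The degrees of $\Phi_1$, $\Phi_2$ and $\tilde\Phi_0$ are at most $\nu$, $2\nu$ and $4\nu+2$. So nonzero tuples occur only for $j\le8\nu+2\le10\nu$, where $hj\le1/4$. The same induction, started with (8) at $j=0$, handles the $\tilde\Phi_j$.

By (11), $\Phi=\sum_j\Phi_j$ satisfies $\partial_a\Phi=\Delta_a\Phi$ for every $a$. Hence $e^{-\tau\Delta_\theta}\Phi(\tau\theta,\cdot)$ is constant in $\tau$. Comparing $\tau=0$ with $\tau=1$ gives the expansion.

Write $u=\Gamma^{1/2}\xi$ with $\xi$ standard normal. In the variable $\xi$, the operator $\Delta_\theta$ is half the Laplacian. So $e^{-\Delta_\theta}$ maps $\xi^\alpha$ to the Hermite polynomial $He_\alpha(\xi)$. These polynomials are orthogonal, with second moments $\alpha!$. Thus $EU_j^2=\|\Phi_j(\theta,\Gamma^{1/2}\cdot)\|^2$. The Fischer norm is $\sqrt{j!}$ times the Frobenius norm of the symmetric coefficient tensor, so composition with a contraction does not increase it. ∎

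Now fix $\theta$ as in Theorem 1. Both $V$ and $\Gamma$ have eigenvalues in $[\kappa^{-1},1]$. At this $\theta$, define

$$w_*=V^{-1}\bar X(\bar X^TV^{-1}\bar X)^{-1}c,\qquad F_*=\tfrac12\Gamma^{-1}\Big\{\sum_a(I_R^{-1}f)_aB_a\Big\}\Gamma^{-1}.$$

Direct substitution gives

$$w_*-w_0\in\operatorname{range}(P),\quad PVw_*=0,\quad F_*-F_0\in\mathcal L^\perp,\quad\Gamma F_*\Gamma\in\mathcal L,\tag{12}$$

$$v=w_*^TVw_*+2\operatorname{tr}(F_*\Gamma F_*\Gamma),\qquad\|w_*\|^2+2\|F_*\|_F^2\le\kappa^2v.\tag{13}$$

For a polynomial map $G$ from $\mathbb R^d$ into a Euclidean space, put

$$|G|_r^2=\sum_{a_1,\dots,a_r}\|\partial_{a_1}\cdots\partial_{a_r}G(\theta)\|^2,$$

using the Frobenius norm for matrices and the Fischer norm for $\mathcal P_j$.

**Lemma 3** *Let $\eta=3\kappa^2\sqrt h$. For all $l,r\ge0$,*

$$\|w_l-w_*\|\le e^{-l/\kappa^2}\|w_*\|,\qquad\|F_l-F_*\|_F\le e^{-l/\kappa^2}\|F_*\|_F,$$

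$$|w_l|_r\le r!\,\eta^r\|w_*\|,\qquad|F_l|_r\le r!\,\eta^r\|F_*\|_F.$$

**Proof.** On $\mathcal L^\perp$, the map $\mathcal TF=F-\Pi^\perp(\Gamma F\Gamma)$ is self-adjoint, with spectrum in $[0,1-\kappa^{-2}]$. By (7) and (12),

$$F_l-F_*=\mathcal T^l(F_0-F_*),\qquad F_l-F_0=(I-\mathcal T^l)(F_*-F_0).$$

Since $F_0$ is orthogonal to $\mathcal L^\perp$, these identities give the bound on $F_l-F_*$ and also $|F_l|_0\le\|F_*\|_F$.

For $r\ge1$, the $r$th derivatives of $F_l$ lie in $\mathcal L^\perp$. Differentiate (7) $r$ times, using $\partial_a\Gamma=B_a$. The terms with no derivative on $\Gamma$ combine to $\mathcal T$ applied to the derivative of $F_l$. There are $2r$ terms with one factor $\Gamma$ differentiated, and $r(r-1)$ terms with both differentiated. Lemma 1 and the triangle inequality give

$$|F_{l+1}|_r\le(1-\kappa^{-2})|F_l|_r+2r\sqrt h\,|F_l|_{r-1}+r(r-1)h\,|F_l|_{r-2}.$$

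Since $|F_0|_r=0$, the numbers $y_r=\sup_l|F_l|_r$ satisfy

$$y_r\le\kappa^2\{2r\sqrt h\,y_{r-1}+r(r-1)h\,y_{r-2}\}.$$

Induction on $r$ now gives $y_r\le(\frac23+\frac19)r!\,\eta^r\|F_*\|_F$ for $r\ge1$.

For $w_l$, use the map $I-PVP$ on $\operatorname{range}(P)$. Its spectrum lies in $[0,1-\kappa^{-1}]$, and $w_0$ is orthogonal to $\operatorname{range}(P)$. The same argument applies, with the recursion

$$|w_{l+1}|_r\le(1-\kappa^{-1})|w_l|_r+r\sqrt h\,|w_l|_{r-1}.\qquad∎$$

**Proof of Theorem 1.** Let $e=W_S^{-1/2}(Y-X\beta)\sim N(0,V)$, so that $u=K^Te$. The first three terms in Lemma 2 are

$$U_0=f^T\theta,\qquad U_1=(w_\nu-w_0)^Te,\qquad U_2=\langle F_\nu,uu^T-\Gamma\rangle.$$

Also $w_0^TW_S^{-1/2}Y=c^T\beta_A+w_0^Te$. Hence $\hat\mu-\mu=T_*+T_1$, where

$$\begin{aligned}T_*&=w_*^Te+\langle F_*,uu^T-\Gamma\rangle,\\ T_1&=(w_\nu-w_*)^Te+\langle F_\nu-F_*,uu^T-\Gamma\rangle+\sum_{j\ge3}U_j.\end{aligned}$$

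For (a), all terms have mean zero, and $ET_*^2=v$ by (13). By (12), $w_*^Te$ is independent of $u$, while $T_1$ is a function of $u$. The two quadratic terms have covariance $2\langle F_\nu-F_*,\Gamma F_*\Gamma\rangle=0$. Since different chaoses are orthogonal, $\operatorname{Var}(\hat\mu)=v+ET_1^2$.

By Lemma 3 and (13), the first two terms of $T_1$ contribute at most $\kappa^2e^{-2\nu/\kappa^2}v$ to $ET_1^2$. For the others, $R_j$ is linear and does not depend on $\theta$, so Proposition 1 gives $|\Phi_{j+2}|_r\le2|\Phi_j|_{r+1}$ for $j\ge1$. Iterating,

$$|\Phi_{1+2r}|_0\le2^r|w_\nu|_r,\qquad|\Phi_{2+2r}|_0\le2^r\sqrt2\,|F_\nu|_r.$$

Lemmas 2 and 3 therefore yield

$$\sum_{j\ge3}EU_j^2\le\kappa^2v\sum_{r=1}^{2\nu}(r!)^2(2\eta)^{2r}\le2\kappa^2v(2\eta)^2=72\kappa^6hv.$$

Here $2\eta\le1/(10\nu)$, so each summand is at most half the preceding one. Thus $ET_1^2\le\varepsilon v$, which proves (a).

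For (b), write the quadratic part of $T_*$ as $\sum_i\alpha_i(\xi_i^2-1)$. The $\alpha_i$ are the eigenvalues of $\Gamma^{-1/2}B\Gamma^{-1/2}$, where $B=\Gamma F_*\Gamma\in\mathcal L$. By Lemma 1,

$$\max_i|\alpha_i|\le\kappa\|B\|\le\kappa\sqrt h\,\|B\|_F\le\kappa\sqrt h\Big(\sum_i\alpha_i^2\Big)^{1/2}.$$

The linear part of $T_*$ is normal and independent of the quadratic part. So the Berry–Esseen theorem gives $d_K(T_*/\sqrt v)\le C\kappa\sqrt h$. Chebyshev's inequality gives $\Pr(|T_1|>\varepsilon^{1/3}\sqrt v)\le\varepsilon^{1/3}$. We may assume $\varepsilon\le1$, in which case $\kappa\sqrt h\le\varepsilon^{1/3}$, and (b) follows.

For (c), Lemma 2 gives $E\hat v=\tilde\Phi_0(\theta)$. This is the variance of $w_\nu^Te+U_2$, so it lies in $[v,(1+\varepsilon)v]$ by the argument for (a). Lemmas 1 and 3 give

$$|Vw_\nu|_r\le|w_\nu|_r+r\sqrt h\,|w_\nu|_{r-1}\le2\,r!\,\eta^r\|w_*\|,$$

and likewise $|F_\nu\Gamma|_r\le2\,r!\,\eta^r\|F_*\|_F$. Leibniz's rule gives $|\langle G,G'\rangle|_r\le\sum_i\binom ri|G|_i|G'|_{r-i}$. Consequently,

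$$|\tilde\Phi_0|_r\le(r+1)!\,\eta^r\big(2\|w_*\|^2+8\|F_*\|_F^2\big)\le4\kappa^2v\,(r+1)!\,\eta^r.$$

As before, $|\tilde\Phi_{2r}|_0\le2^r|\tilde\Phi_0|_r$, and so

$$\operatorname{Var}(\hat v)\le16\kappa^4v^2\sum_{r=1}^{4\nu+2}\{(r+1)!\}^2(2\eta)^{2r}\le C\kappa^8hv^2.$$

The last step holds because consecutive summands have ratio at most $\{(4\nu+3)/(10\nu)\}^2<1/2$. ∎

**Proof of Theorem 2.** *Fixed effects.* By C1, $\bar e=W_{\rm all}^{-1/2}(Y-X\beta^*)$ has covariance at most $I$. For an orthogonal projection $Q$ of rank at most $j$, we have $E\exp(\|Q\bar e\|^2/4)\le2^{j/2}$. Hence

$$\Pr(\|Q\bar e\|^2>\lambda_1j)\le e^{-3\lambda j}.$$

Apply this to $Q=H_{A\cup J}-H_A$ with $j=|J|\ge1$, for two families of pairs:

1. $A=A^*$, with $J$ disjoint from $A^*$.
2. $A\ne A^*$ with $|A|\le s$, and $J=A^*\setminus A$.

For each $j$, the first family has at most $e^{\lambda j}$ members. The second has at most $p^j(p+1)^j\le e^{2\lambda j}$ members, because $|A\setminus A^*|\le j$. So $\|Q\bar e\|^2\le\lambda_1j$ for all these pairs, except with probability at most $2\sum_{j\ge1}e^{-\lambda j}\le4e^{-\lambda}$.

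On that event, $A^*$ is accepted. For a pair in the second family, $A\cup J$ contains $A^*$ and has at most $2s$ elements. Therefore C2 gives

$$\|QW_{\rm all}^{-1/2}X\beta^*\|^2=\|(I-H_A)W_{\rm all}^{-1/2}X\beta^*\|^2\ge\phi_1\|\beta_J^*\|^2>4\lambda_1j.$$

By the triangle inequality, (5) fails for this $A$. Thus $\hat A=A^*$.

*Random effects.* Consider the tests (6) computed with $A^*$ in place of $\hat A$, for the two analogous families of pairs $(S,J)$. In both families $S\cup J\supseteq S^*$, so $u\sim N(0,\Gamma^*)$ with $\Gamma^*=\Gamma(\theta^*)\preceq I$. In the first family, $\Gamma^*\in\mathcal G_0$ whenever a test is made. In the second, $\phi\ge\phi_2>0$ and $\Gamma^*\in\mathcal G_1$ by C2.

Put $B=\Gamma_1-\Gamma_0$ and $\delta=\|B\|_F$. Then $\|B\|\le1$, and $\delta^2\ge\lambda_2|J|$ by the definition of $\phi$. The closest-pair property gives

$$\langle B,\Gamma-\Gamma_0\rangle\le0\ \text{ on }\mathcal G_0,\qquad\langle B,\Gamma-\Gamma_1\rangle\ge0\ \text{ on }\mathcal G_1.$$

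So a wrong decision requires $\langle B,uu^T-\Gamma^*\rangle$ to deviate by at least $\delta^2/2$ in a specified direction.

This variable has the form $\sum_i\alpha_i(\xi_i^2-1)$, with $|\alpha_i|\le1$ and $\sum_i\alpha_i^2\le\delta^2$. We have $\log Ee^{x(\xi_i^2-1)}\le2x^2$ for $|x|\le1/4$. Chernoff's bound with parameter $\pm1/8$ shows that the error probability is at most

$$e^{-\delta^2/16+\delta^2/32}\le e^{-3\lambda|J|}.$$

By the same count as before, all these decisions are correct except with probability at most $4e^{-\lambda}$. This proves (a).

*Limit law.* For $\nu=\lceil h^{-1/4}\rceil$, C3 gives $\nu\kappa^2\sqrt h\le2(\kappa^8h)^{1/4}\to0$. Eventually $\kappa^2\le h^{-1/5}$, so $\nu/\kappa^2\ge h^{-1/20}$ and $\varepsilon\le73\kappa^6h$. On the event in (a), the final estimator equals the refit in the true model. Parts (b) and (c) now follow from Theorem 1. ∎

**Proof of Corollary 1.** By (10), the true model is identifiable, $\phi_1\ge c_0N/\omega_0$ and $\phi_2\ge c_0N/\omega_0^2$. So C2 holds for large $C_0$. Lemma 1 gives $h\ge d/N$, and it remains to bound $h$ from above.

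By scale invariance, take $\omega_0=1$. Write $Z_i$ for $Z_{iS^*}$, so that $\|Z_i\|_F^2\le mt$. Applying (10) with $\sigma^2=0$ and a single unit diagonal entry in $\Psi$ gives $c_0N\le m^2M$.

Choose $V_1=I/\sqrt M$. For $a\ge2$, orthogonality gives $\operatorname{tr}(PV_a)=0$. Hence $V_a=\mathcal V(\Psi_a)$ for some $\Psi_a$, where

$$\mathcal V(\Psi)=\Sigma(0,\Psi)-M^{-1}\operatorname{tr}\{P\Sigma(0,\Psi)\}I.$$

By (10), the map $\alpha\mapsto\sum_{a\ge2}\alpha_a\Psi_a$ has norm at most $(c_0N)^{-1/2}$.

Fix a unit vector $x$ with blocks $x_i$. The squared Hilbert–Schmidt norm of $\Psi\mapsto\Sigma(0,\Psi)x$ is at most $\sum_i\|Z_i\|_F^2\|Z_i^Tx_i\|^2\le(mt)^2$. The trace term has Hilbert–Schmidt norm

$$M^{-1}\Big\|\sum_iZ_i^TP_{ii}Z_i\Big\|_F\le M^{-1}\sum_i\|Z_i\|^2\operatorname{tr}P_{ii}\le mt.$$

Consequently,

$$\sum_a\|V_ax\|^2\le\frac1M+\frac{4m^2t^2}{c_0N}\le\frac{5m^2t^2}{c_0N}.\qquad∎$$

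**Proof of Theorem 3.** Suppose (i) holds. On $\mathcal U$ we have $\|\Gamma(\theta)-\Gamma(\theta^*)\|_F\le\sqrt2\,\tau_0<1$, so $\|V(\theta)-V(\theta^*)\|\le\sqrt h$ by Lemma 1. For large $n$, Theorem 1 applies throughout $\mathcal U$ with $2W_{S^*}$, $4\kappa$ and $\nu=\lceil h^{-1/4}\rceil$. This gives (ii).

Now suppose (ii) holds, and write $\Gamma^*=\Gamma(\theta^*)$. Take any sequence of nonzero $B\in\mathcal L$, scaled so that $\Omega=\Gamma^{*-1/2}B\Gamma^{*-1/2}$ has $\|\Omega\|_F^2=2$. We first show that $\|\Omega\|\to0$. This norm ratio is the one that Ekvall and Bottai (2025) use to prove normality of the score.

*Step 1: a one-dimensional submodel.* For $|\tau|\le\tau_0$, define $\theta_\tau$ by $\Gamma(\theta_\tau)=\Gamma^*+\tau B$. Consider the contrast

$$\mu(\theta)=\tfrac12\langle\Gamma^{*-1}B\Gamma^{*-1},\Gamma(\theta)\rangle.$$

Then $\mu(\theta_\tau)-\mu(\theta^*)=\tau$, and its oracle variance $v_\tau$ satisfies $v_0=1$. The matrix $\Gamma(\theta_\tau)$ lies between $(1\pm\sqrt2|\tau|)\Gamma^*$, so (4) shows that $v_\tau$ lies between $(1\pm\sqrt2|\tau|)^2$.

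*Step 2: removing $\beta$.* Let the columns of $K_1$ be an orthonormal basis for the columns of $\bar X$. The data are equivalent to $u$ together with $u_1=K_1^T\bar X\beta+K_1^Te$. Give $\beta$ the prior under which $K_1^T\bar X\beta\sim N(0,R^2I)$.

The joint law of $(u,u_1)$ is then within $E\|e\|/R$, in total variation, of the product of the law of $u$ and $N(0,R^2I)$. Choose $R=R_n$ so that this bound tends to zero uniformly in $|\tau|\le\tau_0$. The convergence in (ii) is uniform in $\beta$, so it survives averaging over the prior. We may therefore regard $T=\hat\mu-\mu(\theta^*)$ as a randomized function of $u$, with $(T-\tau)/\sqrt{v_\tau}\to N(0,1)$ under $\theta_\tau$.

*Step 3: the score is asymptotically normal.* Let $L_\tau$ be the likelihood ratio of $u$ under $\theta_\tau$ and $\theta^*$. The score at $\tau=0$ is $\Lambda=\frac12(\xi^T\Omega\xi-\operatorname{tr}\Omega)$, where $\xi=\Gamma^{*-1/2}u$. Gaussian integration gives

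$$E_0\Lambda^2=1,\qquad E_0(L_\tau\Lambda)=\tau,\qquad E_0L_\tau^2=\det(I-\tau^2\Omega^2)^{-1/2}.\tag{14}$$

The last quantity is $1+\tau^2+O(\tau^4)$. Hence $E_0(L_\tau-1-\tau\Lambda)^2=O(\tau^4)$, uniformly in $n$.

Fix $\zeta>0$ and let $g(x)=\zeta^{-1}\sin(\zeta x)$. The likelihood expansion and the normal limit give, respectively,

$$E_\tau g(T)=E_0g(T)+\tau E_0\{g(T)\Lambda\}+O(\tau^2),$$

$$E_\tau g(T)=\zeta^{-1}\sin(\zeta\tau)e^{-\zeta^2v_\tau/2}+o(1)=\tau e^{-\zeta^2/2}+O(\tau^2)+o(1).$$

In particular $E_0g(T)\to0$. Letting $n\to\infty$ and then $\tau\to0$ shows that $E_0\{g(T)\Lambda\}\to e^{-\zeta^2/2}$. Since $\limsup E_0g(T)^2\le1$, we obtain

$$\limsup_nE_0\{\Lambda-g(T)\}^2\le2-2e^{-\zeta^2/2}\le\zeta^2.$$

Letting $\zeta\to0$ shows that $\Lambda\to N(0,1)$. Its sixth moment is bounded, so $E_0\Lambda^4\to3$. But $E_0\Lambda^4=3+3\operatorname{tr}\Omega^4$, and therefore $\|\Omega\|\to0$. The sequence $B$ was arbitrary and $\kappa$ is fixed, so

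$$\rho:=\sup_{0\ne B\in\mathcal L}\|B\|/\|B\|_F\to0.$$

*Step 4: from $\rho$ to $h$.* Every $V=V(\theta)$ is block diagonal. Choose $i$ so that its block $V^{(i)}$ has norm $\|V\|$. Then

$$P_{ii}^{-1}(PVP)_{ii}P_{ii}^{-1}=V^{(i)}+P_{ii}^{-1}\Big(\sum_{j\ne i}P_{ij}V^{(j)}P_{ji}\Big)P_{ii}^{-1}.$$

Since $\sum_{j\ne i}P_{ij}P_{ji}=P_{ii}-P_{ii}^2$, the last term has norm at most $(\gamma^{-1}-1)\|V\|$. The left side has norm at most $\gamma^{-2}\|\Gamma(\theta)\|$. Hence

$$\|V(\theta)\|\le\rho'\|\Gamma(\theta)\|_F,\qquad\rho'=\frac{\rho}{\gamma(2\gamma-1)}.$$

It follows that $\sum_a(y^TV_ax)^2\le\rho'^2$ for all unit vectors $x$ and $y$. The block diagonal matrix $\sum_aV_a^2$ has a leading eigenvector $x$ supported on one block. Summing over the at most $m$ coordinate vectors $y$ of that block gives $h\le m\rho'^2\to0$.

The final assertion follows from $h\ge d/(N-s)$. ∎

**Proof of Proposition 2.** Constants here may depend on those in the assumptions. Write $\Sigma_i(\theta)$ for the blocks of $\Sigma(\theta)$, and $Z_i$ for $Z_{iS^*}$. On $\Theta$ the eigenvalues of $\Sigma(\theta)$ are bounded above and below. The Kullback–Leibler divergence from $\theta^*$ is therefore at least a constant times $\|\Sigma(\theta)-\Sigma(\theta^*)\|_F^2$. It follows that

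$$\|\Sigma(\tilde\theta)-\Sigma(\theta^*)\|_F^2\le C\sup_\Theta\{\Xi(\theta)-\Xi(\theta^*)\}+o_p(t^2),\tag{15}$$

where $\Xi(\theta)$ is $-\frac12\sum_iY_i^T\Sigma_i(\theta)^{-1}Y_i$ minus its expectation.

By symmetrization, the expected supremum is at most $CE\sup_\Theta\sum_ig_iY_i^T\Sigma_i(\theta)^{-1}Y_i$, with independent standard normal $g_i$. Each $Y_i^T\Sigma_i^{-1}Y_i$ is $C\|Y_i\|^2$-Lipschitz in $\Sigma_i$ for the Frobenius norm. Apply the Sudakov–Fernique inequality conditionally on $Y$, and use $E\max_i\|Y_i\|^2\le C\log N$. This bounds the expected supremum by

$$C\log N\cdot E\sup_\Theta\sum_i\langle G_i,\Sigma_i(\theta)\rangle,$$

where the $G_i$ have independent standard normal entries.

On $\Theta$, both $\sigma^2$ and $\operatorname{tr}\Psi$ are bounded, the latter because $\operatorname{tr}(\Psi\sum_iZ_i^TZ_i)\le\omega_0N$. Since $\Psi\succeq0$, the last expectation is at most $C\sqrt N+CE\|\sum_iZ_i^TG_iZ_i\|$.

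For fixed $t\times t$ matrices $R_j$, Theorem 4.1.1 of Tropp (2015) states that

$$E\Big\|\sum_jg_jR_j\Big\|\le\Big[2\log(2t)\max\Big\{\Big\|\sum_jR_jR_j^T\Big\|,\Big\|\sum_jR_j^TR_j\Big\|\Big\}\Big]^{1/2}.$$

In our case the maximum equals $\|\sum_i\|Z_i\|_F^2Z_i^TZ_i\|\le CNt$. The supremum in (15) is nonnegative, so Markov's inequality shows that it is $O_p\{(Nt\log^3N)^{1/2}\}=o_p(t^2)$.

Hence $z=I_R(\theta^*)^{1/2}(\tilde\theta-\theta^*)$ satisfies $\|z\|^2=o_p(d)$. Each coordinate $z_a$ is the standardized error of a contrast, and

$$\min_aE\min(z_a^2,1)\le E\min(\|z\|^2/d,1)\to0.$$

This proves the first claim.

The shifted parameter is the $\theta_\tau$ of the preceding proof, with $B=\Gamma(I_R(\theta^*)^{-1}f/\sqrt v)$. Lemma 1 gives $\|\Omega\|\le\kappa\sqrt{2h}\to0$. By (14), $E_0L_\tau^2$ stays bounded for each fixed $\tau$. Events whose probability vanishes under $\theta^*$ therefore have vanishing probability under $\theta_\tau$, which proves the second claim. ∎

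**Proof of Proposition 3.** We use the following consequence of Oliveira (2013, Theorem 3.1). Let $x_1,\dots,x_r$ be i.i.d. vectors with $Ex_1x_1^T=I$ and $E(y^Tx_1)^4\le81\|y\|^4$ for all $y$. There is an absolute $c_2>0$ such that, if their dimension is at most $c_2r$, then $\sum_ix_ix_i^T\succeq(r/2)I$ with probability at least $1-2e^{-c_2r}$.

Apply this to the rows of $X_A$, and take a union bound over at most $(ep/s)^s$ sets $A$. For small $c_1$, we obtain $X_A^TX_A\succeq(N/2)I$ for all sets in (10), with probability tending to one.

Let $z_{i1}$ and $z_{i2}$ be the first two rows of $Z_i$. For symmetric $\Psi$, we have $E(z_{i1}^T\Psi z_{i2})^2=\|\Psi\|_F^2$. Bonami's inequality for polynomials of degree two in random signs gives $E(z_{i1}^T\Psi z_{i2})^4\le81\|\Psi\|_F^4$. Apply the same result on the space of symmetric matrices supported on $S$, with a union bound over at most $(q+1)^t$ sets. With probability tending to one, all $\theta$ in (10) satisfy

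$$\|\Sigma(\theta)\|_F^2\ge2\sum_i(z_{i1}^T\Psi z_{i2})^2\ge n\|\Psi\|_F^2.$$

Finally, on the first event, $H=I-P$ has diagonal blocks with $\|H_{ii}\|\le2ms/N\le1/4$ for small $c_1$. Since $\Sigma=\Sigma(\theta)$ is block diagonal,

$$\|P\Sigma P\|_F^2\ge\|\Sigma\|_F^2-2\operatorname{tr}(H\Sigma^2)\ge\tfrac12\|\Sigma\|_F^2\ge\frac{N}{2m}\|\Psi\|_F^2.\qquad∎$$
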